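\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Az}{\mathcal{A}_0}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tE}{\widetilde{E}}

\begin{document}

\begin{frontmatter}

\title{Optimal decay bounds for functions of normal band matrices over $C^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case off-diagonal decay of continuous functions of finite normal matrices of bandwidth $m$, with spectrum in a given compact set, over any unital $C^*$-algebra. If the largest irreducible representation of the algebra has dimension $N$, the answer is the largest error of best bivariate polynomial approximation on the intersections of that set with algebraic curves of degree at most $mN$. This is exact for real-valued functions, and correct within a factor $\sqrt2$ for complex-valued ones outside a fixed band. In particular, the optimal decay rate depends on the algebra, and it detects subhomogeneity.
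\end{abstract}

\end{frontmatter}

\section{Introduction}

Most estimates for the entries of a function of a band matrix come from polynomial approximation on a set containing the spectrum or the field of values \cite{BG99,BR07,DMS84}. They are used, for instance, in electronic structure computations \cite{BBR13} and in the analysis of Krylov methods \cite{PS19}. Benzi and Boito \cite{BB14} carried these estimates over to matrices with entries in a unital $C^*$-algebra $\Az$. For a normal matrix $A$ of bandwidth $m$ with spectrum in a compact set $K$, their argument gives
\begin{equation}\label{BB}
\|[f(A)]_{ij}\|\le E_k(f,K),\qquad |i-j|>km,
\end{equation}
where $E_k(f,K)$ is the error of best uniform approximation of $f$ on $K$ by polynomials in $z$ of degree at most $k$. The right-hand side does not involve $\Az$. Later work has produced explicit bounds for special classes of normal matrices \cite{FSS18} and for nonnormal matrices \cite{PS19}, and the proof of Crouzeix's conjecture \cite{Jin26,LS26} has reduced the constant in the nonnormal version of (\ref{BB}) to $2$. In the opposite direction, Montanaro and Shao \cite{MS24} constructed real symmetric tridiagonal matrices showing that (\ref{BB}) is essentially optimal when $K$ is an interval.

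Here we ask how far (\ref{BB}) can be improved for a given set $K$ and a given algebra. The answer depends on $\Az$ through the supremum $N$ of the dimensions of its irreducible representations. We obtain the following results for finite normal matrices.
\begin{enumerate}
\item In a complex normal block tridiagonal matrix with blocks of order at most $D$, the eigenvalues whose spectral projectors connect the two sides of a fixed stretch of $D-1$ steps lie on an algebraic curve of degree at most $D$. The number $D-1$ cannot be lowered (Theorem \ref{thm_curve} and Remark \ref{rem_sharp}).
\item For continuous real-valued $f$, the smallest valid right-hand side in (\ref{BB}) is the largest error of best approximation by polynomials in $z,\bar z$ on the sets $K\cap\Gamma$, where $\Gamma$ is a curve of degree at most $mN$ (on $K$ itself if $N=\infty$). For complex-valued $f$ the same holds within a factor $\sqrt2$, provided $k\ge mN-2$ or $N=\infty$ (Theorem \ref{thm_main}).
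\item There is a compact subset $K$ of the unit disk for which $f(A)$ always has bandwidth $m^2N$ if $N<\infty$. For the same set and every algebra with $N=\infty$, the worst-case decay rate of resolvents is almost as slow as the rate given by (\ref{BB}) for the whole disk (Theorem \ref{thm_dich}).
\end{enumerate}

Normal band matrices have long been linked to algebraic curves. An irreducible normal tridiagonal matrix has collinear eigenvalues \cite{FM84,Huckle94}, and Ikramov \cite{Ikramov97} gave extensions to wider bands; for this reference we rely on the account in \cite{BDG13}. A unitary tridiagonal matrix splits into blocks of order at most two; see \cite{CMV05}. Conversely, the generalized Lanczos process of Elsner and Ikramov \cite{EI97}, related by Huhtanen \cite{Huhtanen03} to orthogonal polynomials in $z,\bar z$, produces small blocks when the spectrum lies on a curve of low degree. For a general normal band matrix no restriction on the whole spectrum is possible, as diagonal matrices show. The purpose of Theorem \ref{thm_curve} is to locate, with no irreducibility or nondegeneracy assumption, the part of the spectrum that contributes to a distant entry. The idea of attaching a determinantal curve to two commuting operators goes back to Burchnall and Chaundy \cite{BC23} and to Liv\v{s}ic \cite{LKMV95}. Our extremal matrices combine the generalized Lanczos process with the duality argument used on an interval in \cite{MS24}.

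\section{Background and notation}

We identify $z=x+{\rm i}y\in\C$ with $(x,y)\in\R^2$ and write $\|\cdot\|_S$ for the supremum norm on $S$. Let $\Pi_k$ be the space of complex polynomials in $x,y$ (equivalently, in $z,\bar z$) of total degree at most $k$, with $\Pi_k=\{0\}$ for $k<0$. A \emph{curve of degree at most $D$} is the zero set in $\R^2$ of a nonzero real polynomial in $\Pi_D$. For $f$ continuous on a compact set $K$ we put
$$
\tE_k(f,K)=\min_{p\in\Pi_k}\|f-p\|_K,\qquad
\tE_k^{D}(f,K)=\sup_\Gamma \tE_k(f,K\cap\Gamma),
$$
where $\Gamma$ runs over all curves of degree at most $D$, and the error on the empty set is zero. We also set $\tE_k^\infty=\tE_k$. Clearly $\tE_k^D\le\tE_k\le E_k$.

We need the following form of the duality theorem for best approximation.

\begin{lemma}\label{lem_dual}
Let $f$ be real-valued and continuous on a compact set $S$, with $\tE_k(f,S)>0$. There are a finite set $Z\subseteq S$ and nonzero real numbers $\nu_\lambda$, $\lambda\in Z$, such that
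\begin{equation}\label{dual}
\sum_\lambda|\nu_\lambda|=1,\qquad \sum_\lambda\nu_\lambda p(\lambda)=0\quad(p\in\Pi_k),
\end{equation}
$\sum_\lambda\nu_\lambda f(\lambda)=\tE_k(f,S)$, and $\Pi_k|_Z$ has codimension one in $\C^Z$. The set $Z$ lies on a curve of degree at most $k+1$.
\end{lemma}

\begin{proof}
The existence of a finitely supported extremal functional $\nu$ is classical \cite{RS61}. Take one with minimal support $Z$. If the codimension exceeds one, there is a real $\tau$ supported on $Z$, independent of $\nu$, that annihilates $\Pi_k$. The function
$$
t\mapsto \tE_k(f,S)\sum_\lambda|\nu_\lambda+t\tau_\lambda|-\sum_\lambda(\nu_\lambda+t\tau_\lambda)f(\lambda)
$$
is nonnegative and vanishes at $0$. It is affine, and hence zero, on the interval around $0$ where no sign changes. At a finite endpoint of this interval we obtain, after normalization, an extremal functional with smaller support, a contradiction. The last assertion follows from $|Z|\le\dim\Pi_k+1<\dim\Pi_{k+1}$.
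\end{proof}

In particular,
\begin{equation}\label{smallk}
\tE_k^D(f,K)=\tE_k(f,K)\qquad\text{if $f$ is real-valued and $D\ge k+1$.}
\end{equation}

Throughout, $\Az$ is a nonzero unital $C^*$-algebra, and $N(\Az)\in\{1,2,\ldots,\infty\}$ is the supremum of the dimensions of its irreducible representations. The algebra is \emph{subhomogeneous} if $N(\Az)<\infty$. Commutative algebras have $N(\Az)=1$, and $N(\M_N(\C))=N$. Recall that $\|a\|=\sup_\pi\|\pi(a)\|$, where $\pi$ runs over the irreducible representations \cite{KR}. For finite $N$ let
$$
\mathcal{C}_N=\{h\in C([0,1],\M_N(\C))\,;\ h(0)\in\C I_N\}.
$$
The next statement is a well-known version of a lemma of Glimm.

\begin{lemma}\label{lem_glimm}
If $N$ is finite and $N\le N(\Az)$, there is a unital $*$-homomorphism $\varphi:\mathcal{C}_N\to\Az$ with $\|\varphi(h)\|\ge\|h(1)\|$ for all $h$.
\end{lemma}

\begin{proof}
Take an irreducible representation $\pi$ of dimension at least $N$ and an orthogonal projector $P$ of rank $N$ on its space. By Kadison's transitivity theorem \cite{KR}, restriction to the range of $P$ maps the $C^*$-algebra $\{a\,;\ \pi(a)P=P\pi(a)\}$ onto $\M_N(\C)$. The cone $C_0((0,1],\M_N(\C))$ is projective \cite{Loring97}: every $*$-homomorphism from it to a quotient of a $C^*$-algebra lifts to that algebra. Lift the evaluation at $1$ and extend the lift to the unitization of the cone, which is $\mathcal{C}_N$.
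\end{proof}

A matrix $A=[a_{ij}]\in\M_n(\Az)$ has \emph{bandwidth} $m$ if $a_{ij}=0$ for $|i-j|>m$. For normal $A$ we define $f(A)$ by the continuous functional calculus, which extends the holomorphic one. Given $m\ge1$, $k\ge0$, a nonempty compact set $K$ and a continuous function $f$ on $K$, let
$$
\Delta_k(f,K;m,\Az)=\sup\|[f(A)]_{ij}\|.
$$
The supremum is over all $n$, all normal $A\in\M_n(\Az)$ of bandwidth $m$ with $\sigma(A)\subseteq K$, and all indices with $|i-j|>km$. This number, abbreviated $\Delta_k$, is the smallest valid right-hand side in (\ref{BB}).

\section{Normal band matrices and algebraic curves}

In this section $B=X+{\rm i}Y$ is a finite complex normal matrix, so that $X$ and $Y$ are commuting Hermitian matrices. The spectral projector for an eigenvalue $\lambda=x_\lambda+{\rm i}y_\lambda$ is denoted by $P_\lambda$. We assume that $B$ is block tridiagonal, with blocks numbered by consecutive integers, and let $V_j$ be the span of the coordinates in the blocks with index at most $j$. Thus $V_j$ is defined for all $j\in\mathbb{Z}$, and
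$$
XV_j+YV_j\subseteq V_{j+1}.
$$

\begin{theorem}\label{thm_curve}
Let $B$ be normal and block tridiagonal, with diagonal blocks of order at most $D$. Fix $i\in\mathbb{Z}$ and $d\ge D-1$. Then the set
$$
Z=\{\lambda\in\sigma(B)\,;\ P_\lambda V_i\not\subseteq V_{i+d-1}\}
$$
lies on a curve of degree at most $D$.
\end{theorem}

For the proof we may take $i=0$ and $Z\ne\emptyset$. A complex vector space is not a finite union of proper subspaces. We can therefore choose first $u\in V_0$, and then a linear functional $\nu$ vanishing on $V_{d-1}$, so that
$$
\nu(P_\lambda u)\ne0\qquad\text{for all }\lambda\in Z.
$$
For $(x,y)\in\C^2$ write $\xi=X-xI$ and $\eta=Y-yI$, and consider the conditions
\begin{itemize}
\item[$(U_j)$] $u\in\xi V_j+\eta V_j$;
\item[$(W_j)$] $\nu(c)=0$ for every vector $c$ such that $\xi c\in V_j$ and $\eta c\in V_j$.
\end{itemize}
Each of them says that two matrices with entries in $\C[x,y]$ have equal rank at $(x,y)$, and only finitely many of them are distinct. Hence there is a set $\Omega\subseteq\C^2$, the complement of the zero set of a nonzero polynomial, on which $\xi$ and $\eta$ are invertible and each condition holds either everywhere or nowhere. From now on the conditions refer to $\Omega$.

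\begin{lemma}\label{lem_level}
There is $j\ge0$ for which both $(U_j)$ and $(W_{j-1})$ hold.
\end{lemma}

\begin{proof}
Since $\xi$ is invertible, $(U_j)$ holds for large $j$. Let $j$ be the least nonnegative index for which it holds. Fix $x$ such that $(x,y)\in\Omega$ for all but finitely many $y$. Then
\begin{equation}\label{quot}
\dim (V_{j-1}/\xi V_{j-2})=\dim V_{j-1}-\dim V_{j-2}\le D.
\end{equation}
Let $\mathcal{N}$ be the subspace of vectors that belong to $\xi V_{j-1}+(Y-yI)V_{j-1}$ for all but finitely many $y$. It contains $\xi V_{j-2}$.

The $j$ vectors $u,Yu,\ldots,Y^{j-1}u$ lie in $V_{j-1}$ and are linearly independent modulo $\mathcal{N}$. Indeed, let $j\ge1$ and $q(Y)u\in\mathcal{N}$ with $\deg q\le j-1$. Since $q(Y)u-q(y)u\in(Y-yI)V_{j-1}$ and $(U_{j-1})$ fails, $q(y)=0$ for all but finitely many $y$, so $q=0$. By (\ref{quot}) we have $j\le D\le d+1$. Put $s=d+1-j\ge0$.

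Suppose that $(W_{j-1})$ fails. Then there are distinct numbers $y_0,\ldots,y_s$ and vectors $c_0,\ldots,c_s$ such that
$$
\xi c_a\in V_{j-1},\qquad (Y-y_aI)c_a\in V_{j-1},\qquad \nu(c_a)=1.
$$
The identity
$$
(y_a-y)\,\xi c_a=(Y-yI)\,\xi c_a-\xi\,(Y-y_aI)c_a
$$
shows that $\xi c_a\in\mathcal{N}$. For $0\le b\le s$ the functional $\phi_b=\nu\circ Y^b\xi^{-1}$ vanishes on $\xi V_{j-2}$, because $V_{j-2+b}\subseteq V_{d-1}$. Also $Y^bc_a-y_a^bc_a\in V_{j-2+b}$, so that $\phi_b(\xi c_a)=y_a^b$. This Vandermonde matrix is nonsingular, and so the $s+1$ vectors $\xi c_a$ are independent modulo $\xi V_{j-2}$.

As these vectors lie in $\mathcal{N}$, the two families together are independent modulo $\xi V_{j-2}$. They consist of $j+s+1=d+2>D$ vectors of $V_{j-1}$, which contradicts (\ref{quot}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_curve}]
Take $j$ from Lemma \ref{lem_level} and set
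$$
Q_0=V_{j-1}\times V_{j-1}\ \subseteq\ Q_1=\{(a,b)\in V_j\times V_j\,;\ Xa+Yb\in V_j\}.
$$
The formula $\Phi(a,b)=\xi a+\eta b$ defines a linear map $Q_1\to V_j$ depending affinely on $(x,y)$. Since $u\in V_j$, condition $(U_j)$ gives $u\in\Phi(Q_1)$ on $\Omega$.

Let $r_0$ and $r$ be the maximal ranks of $\Phi$ on $Q_0$ and $Q_1$. At a point where both are attained, adjoin $r-r_0$ vectors of $Q_1$ to $Q_0$ so as to obtain a subspace $Q$ on which the rank is $r$. Shrink $\Omega$, by removing the zero set of a further polynomial, so that these three ranks are constant on it. Counting dimensions, we have on $\Omega$
\begin{equation}\label{kerQ}
u\in\Phi(Q_1)=\Phi(Q),\qquad \ker(\Phi|_Q)\subseteq Q_0.
\end{equation}
Let $g\in\C[x,y]$ be the greatest common divisor of the $r\times r$ minors of $\Phi|_Q$. It is nonzero and, up to a constant factor, independent of the bases. We show that $\deg g\le D$ and that $g$ vanishes on $Z$. The real or the imaginary part of $g$ then defines the required curve.

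To bound the degree, choose a complex line $\Lambda=\{\alpha x+\beta y=\gamma\}$ through a point of $\Omega$, containing none of the points $(x_\lambda,y_\lambda)$, and such that $g|_\Lambda$ has the same degree as $g$. Only finitely many directions are excluded. On $\Lambda$ we have
$$
\Phi(\alpha a,\beta a)=(\alpha X+\beta Y-\gamma I)a,\qquad a\in V_{j-1},
$$
and the matrix on the right is constant and invertible. In a suitable basis of $Q$, the matrix of $\Phi|_Q$ thus has $\dim V_{j-1}$ columns that are independent and constant along $\Lambda$. Some $r\times r$ minor using all these columns is nonzero at the chosen point of $\Omega$. Its restriction to $\Lambda$ is a nonzero multiple of $g|_\Lambda$, whence
$$
\deg g\le r-\dim V_{j-1}\le\dim V_j-\dim V_{j-1}\le D.
$$

Next, for $(x,y)\in\Omega$ take any $(a,b)\in Q$ with $\xi a+\eta b=u$, and put
$$
w_1=\nu(\xi^{-1}b),\qquad w_2=\nu(\eta^{-1}a).
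$$
Then
\begin{equation}\label{cousin}
w_1+w_2=\nu(\xi^{-1}\eta^{-1}u)=\sum_{\mu\in\sigma(B)}\frac{\nu(P_\mu u)}{(x-x_\mu)(y-y_\mu)}.
\end{equation}
The values $w_1,w_2$ do not depend on the solution chosen. Indeed, the difference $(a',b')$ of two solutions lies in $Q_0$ by (\ref{kerQ}). The vector $c=\xi^{-1}b'$ satisfies $\xi c=b'$ and $\eta c=-a'$, so $\nu(c)=0$ by $(W_{j-1})$. This settles $w_1$, and (\ref{cousin}) settles $w_2$.

Let $\chi_1,\chi_2$ be the minimal polynomials of $X,Y$, so that $\chi_1(x)\xi^{-1}$ and $\chi_2(y)\eta^{-1}$ have polynomial entries. If $\delta$ is any nonzero $r\times r$ minor of $\Phi|_Q$, Cramer's rule gives a solution $(a,b)$ whose coordinates are polynomials divided by $\delta$. Hence $\chi_1(x)w_1$ and $\chi_2(y)w_2$ are rational functions whose reduced denominators divide every such $\delta$, and therefore divide $g$. So $h_1=g\chi_1(x)w_1$ and $h_2=g\chi_2(y)w_2$ are polynomials, and (\ref{cousin}) becomes the polynomial identity
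$$
g(x,y)\sum_\mu\nu(P_\mu u)\,\frac{\chi_1(x)}{x-x_\mu}\,\frac{\chi_2(y)}{y-y_\mu}
=\chi_2(y)h_1(x,y)+\chi_1(x)h_2(x,y).
$$
At $(x_\lambda,y_\lambda)$ it reads
$$
g(x_\lambda,y_\lambda)\,\nu(P_\lambda u)\,\chi_1'(x_\lambda)\chi_2'(y_\lambda)=0.
$$
The roots of $\chi_1$ and $\chi_2$ are simple, so $g$ vanishes at every $\lambda\in Z$.
\end{proof}

\begin{remark}\label{rem_sharp}
For every $D\ge2$ the conclusion can fail when $d=D-2$. Choose disjoint sets $Z',Z''$ of $D(D+1)/2$ points each, such that neither lies on a curve of degree $D-1$ and their union lies on no curve of degree $D$. Generic sets will do, since $D(D+1)\ge\dim\Pi_D$. Let $B$ be multiplication by $z$ on $\C^{Z'}\oplus\C^{Z''}$, written in an orthonormal basis adapted to
$$
V_j=\Pi_j|_{Z'}\oplus(\Pi_{d-1-j}|_{Z''})^\perp .
$$
Then $B$ is block tridiagonal, with blocks of order $D$ numbered $-1,\ldots,d+1$. On either set, the indicator function of a point $\lambda$ is not the restriction of any $p\in\Pi_{d-1}$, since $(x-x_\lambda)p$ would vanish on that set. This says that $P_\lambda V_0\not\subseteq V_{d-1}$ for all $\lambda\in Z'\cup Z''$.
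\end{remark}

\section{Extremal matrices}

We now show that every curve of degree $D$ is realized by complex matrices of bandwidth $D$, and then transfer these matrices to a given algebra.

\begin{proposition}\label{prop_scalar}
Let $Z$ be a finite subset of a curve of degree at most $D$, such that $\Pi_k|_Z$ has codimension one in $\C^Z$. Let $\nu_\lambda$ be nonzero real numbers satisfying (\ref{dual}). Then there are a complex normal matrix $B$ of order $(k+2)D$ and bandwidth $D$, with $\sigma(B)=Z$, and indices $b\le D$ and $a>(k+1)D$, such that
$$
|[f(B)]_{ab}|=\Big|\sum_\lambda\nu_\lambda f(\lambda)\Big|\qquad\text{for all } f:Z\to\C.
$$
\end{proposition}

\begin{proof}
Give $\C^Z$ the inner product with weights $|\nu_\lambda|$. Multiplication by $x$ and by $y$ defines commuting Hermitian operators $X,Y$. Let $H_j=\Pi_j|_Z$. We have $H_{k+1}=\C^Z$, since otherwise $H_k=H_{k+1}$ would be invariant under $X,Y$ and would contain the restrictions of all polynomials.

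After multiplication by a power of $x$, the equation of the curve has degree exactly $D$. Its leading homogeneous part is a product $\ell_1\cdots\ell_D$ of complex linear forms. For $j\ge0$ and $0\le s\le D$ put
$$
F_{j,s}=H_{j-1}+\ell_1\cdots\ell_s\,H_{j-s}.
$$
These spaces decrease with $s$ from $F_{j,0}=H_j$ to $F_{j,D}=H_{j-1}$; the last equality holds because $\ell_1\cdots\ell_D$ agrees on $Z$ with an element of $\Pi_{D-1}$. Each step lowers the dimension by at most one, since $\Pi_{l-1}+\ell\,\Pi_{l-1}$ has codimension at most one in $\Pi_l$ for any nonzero linear form $\ell$. Moreover, $X$ and $Y$ map $F_{j,s}$ into $F_{j+1,s}$.

Setting $G_{(j+1)D-s}=F_{j,s}$, we obtain a chain $\{0\}=G_0\subseteq G_1\subseteq\cdots$ with steps of dimension at most one, with $G_{(j+1)D}=H_j$, and with $XG_t+YG_t\subseteq G_{t+D}$. For $1\le t\le(k+2)D$ choose a unit vector $e_t\in G_t\ominus G_{t-1}$ if this space is nonzero. Otherwise enlarge the Hilbert space by a new orthogonal unit vector $e_t$, on which $X+{\rm i}Y$ acts as a fixed element of $Z$. In the basis $\{e_t\}$ the Hermitian matrices $X,Y$ have bandwidth $D$, and so does $B=X+{\rm i}Y$.

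Up to unimodular factors, the constant function $1$ is some $e_b$ with $b\le D$, and the function $\operatorname{sign}\nu$, which spans $\C^Z\ominus H_k$, is some $e_a$ with $a>(k+1)D$. Finally, $\langle f,\operatorname{sign}\nu\rangle=\sum_\lambda\nu_\lambda f(\lambda)$.
\end{proof}

An algebra with $N(\Az)\ge N$ need not contain a copy of $\M_N(\C)$. To get around this we deform $B$ by the Toda flow, the continuous form of the QR algorithm \cite{DNT83}.

\begin{proposition}\label{prop_lift}
Let $N\le N(\Az)$ be finite, and let $B$ be a complex normal matrix of order $nN$ and bandwidth $mN$. There is a normal matrix $A$ over $\Az$, of order at least $n$ and bandwidth $m$, with $\sigma(A)\subseteq\sigma(B)$ and the following property. For all $f$ and all $i,j\le n$, the norm $\|[f(A)]_{ij}\|$ is at least the norm of the $N\times N$ block of $f(B)$ in position $(i,j)$.
\end{proposition}

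\begin{proof}
By appending a diagonal direct summand with entries in $\sigma(B)$, we may assume that all eigenvalue multiplicities are divisible by $N$. We claim that $B$ can be joined to a matrix $\operatorname{diag}(\lambda_1I_N,\ldots,\lambda_nI_N)$ by a path of matrices of bandwidth $mN$ that are unitarily similar to $B$.

Let $S=\sum_\lambda s_\lambda P_\lambda$ with distinct real $s_\lambda$. Let ${\rm e}^{\tau S}=Q_\tau R_\tau$ be the QR factorization in which $R_\tau$ has positive diagonal. Since $S$ commutes with $B$ and $B^*$,
$$
Q_\tau^*BQ_\tau=R_\tau BR_\tau^{-1},\qquad Q_\tau^*B^*Q_\tau=R_\tau B^*R_\tau^{-1}.
$$
Both matrices have lower bandwidth $mN$, so $Q_\tau^*BQ_\tau$ has bandwidth $mN$. The first $l$ columns of $Q_\tau$ span ${\rm e}^{\tau S}\operatorname{span}(e_1,\ldots,e_l)$. As $\tau\to\infty$, the normalized exterior product ${\rm e}^{\tau S}e_1\wedge\cdots\wedge{\rm e}^{\tau S}e_l$ converges to an eigenvector of the $l$th exterior power of ${\rm e}^S$. Hence this span converges to a subspace invariant under ${\rm e}^S$, and thus under $B$ and $B^*$. As this holds for every $l$, the matrix $Q_\tau^*BQ_\tau$ converges to a diagonal matrix. Neighboring diagonal entries can then be exchanged by plane rotations, along paths of tridiagonal matrices. This proves the claim.

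Parametrize the path as $B(t)$, $0\le t\le1$, with $B(1)=B$. Partitioned into $N\times N$ blocks, it is a normal element of $\M_n(\mathcal{C}_N)$ of bandwidth $m$ with spectrum $\sigma(B)$. Let $A$ be its entrywise image under the map $\varphi$ of Lemma \ref{lem_glimm}. Then $f(A)$ is the image of $t\mapsto f(B(t))$, and the result follows.
\end{proof}

\section{Optimal bounds for the normal case}

Combining the last two sections, we arrive at our main result.

\begin{theorem}\label{thm_main}
Let $\Az$ be a unital $C^*$-algebra, $m\ge1$, and $D=m\,N(\Az)\le\infty$. Let $f$ be continuous on a nonempty compact set $K\subset\C$, and let $k\ge0$.
\begin{enumerate}
\item If $f$ is real-valued, then $\Delta_k(f,K;m,\Az)=\tE_k^{D}(f,K)$.
\item If $f$ is complex-valued, then $\tE_k^D(f,K)/\sqrt2\le\Delta_k\le\tE_k(f,K)$. If in addition $k\ge D-2$ or $D=\infty$, then
$$
\frac{1}{\sqrt2}\,\tE_k^{D}(f,K)\le\Delta_k(f,K;m,\Az)\le\tE_k^{D}(f,K).
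$$
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds. Both $A$ and $A^*$ have bandwidth $m$, so $p(A)$ has bandwidth $km$ for $p\in\Pi_k$. As in \cite{BB14}, this gives $\|[f(A)]_{ij}\|\le\|f-p\|_K$ for $|i-j|>km$. Thus $\Delta_k\le\tE_k(f,K)$. In view of (\ref{smallk}), it remains to treat the case $D<\infty$, $k\ge D-2$.

Reversing the order of the indices if necessary, assume $i>j+km$. For an irreducible representation $\pi$, let $B$ be the complex matrix obtained by applying $\pi$ to the entries of $A$. It is normal, $\sigma(B)\subseteq K$, and $f(B)$ is obtained in the same way from $f(A)$. Divide the indices of $A$ into consecutive groups of $m$ (fewer at the two ends), with $j$ the last index of group $0$. Then $B$ is block tridiagonal with blocks of order at most $D$, and $i$ belongs to a group numbered at least $d=k+1\ge D-1$.

Let $u,v$ be unit vectors supported in positions $j,i$, respectively, and put $\nu_\lambda=v^*P_\lambda u$. By Theorem \ref{thm_curve}, the eigenvalues with $\nu_\lambda\ne0$ lie on a curve $\Gamma$ of degree at most $D$. Also $\sum|\nu_\lambda|\le\sum\|P_\lambda u\|\,\|P_\lambda v\|\le1$. For all $p\in\Pi_k$ we get
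$$
|v^*f(B)u|=\Big|\sum_\lambda\nu_\lambda\,(f-p)(\lambda)\Big|\le\|f-p\|_{K\cap\Gamma}.
$$
Minimizing over $p$ and taking the supremum over $u,v,\pi$ gives $\Delta_k\le\tE_k^D(f,K)$.

For the lower bounds, let $N\le N(\Az)$ be finite and let $S=K\cap\Gamma$, where $\Gamma$ has degree at most $mN$. Let $h$ be $\operatorname{Re}f$ or $\operatorname{Im}f$, and suppose that $\tE_k(h,S)>0$. Apply Lemma \ref{lem_dual} to $h$ on $S$, and then Proposition \ref{prop_scalar} with degree $mN$. Since $\nu$ is real,
$$
|[f(B)]_{ab}|=\Big|\sum_\lambda\nu_\lambda f(\lambda)\Big|\ge\tE_k(h,S).
$$
This entry belongs to an $N\times N$ block $(i,j)$ with $j\le m$ and $i>(k+1)m$, so $i-j>km$. Proposition \ref{prop_lift} gives $\Delta_k\ge\tE_k(h,S)$. Hence $\Delta_k\ge\tE_k^D(h,K)$: take $N=N(\Az)$ if this is finite, and otherwise take $N=k+1$ and use (\ref{smallk}). This proves item 1. Real functions have real best approximants, so on any compact set $S\subseteq K$
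$$
\tE_k(f,S)^2\le\tE_k(\operatorname{Re}f,S)^2+\tE_k(\operatorname{Im}f,S)^2,
$$
and item 2 follows.
\end{proof}

\begin{remark}
If $K\subset\R$, then $K$ lies on a curve of degree one and $\tE_k^D=E_k$. For Hermitian matrices and real-valued $f$, the bound (\ref{BB}) is therefore the best possible over every unital $C^*$-algebra, for every $m$ and $k$. For $\Az=\C$ and $K$ an interval this is essentially the result of \cite{MS24}.
\end{remark}

\begin{remark}
For real-valued $f$, the bandwidth and the algebra enter $\Delta_k$ only through the product $mN(\Az)$. The dimension of the algebra itself plays no part: $C([0,1])$ behaves exactly like $\C$.
\end{remark}

\section{The role of subhomogeneity}

For $f(z)=(z-w)^{-1}$ with $|w|>1$ and spectrum in the closed unit disk, (\ref{BB}) and the Taylor series give $\Delta_k\le|w|^{-k-1}/(|w|-1)$ over every algebra. We now construct a set on which this rate is nearly attained over every algebra that is not subhomogeneous, while $f(A)$ is banded over all the others.

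\begin{theorem}\label{thm_dich}
For every $0<\theta<1$ there is a compact subset $K$ of the closed unit disk such that the following holds for all $m\ge1$ and all unital $C^*$-algebras $\Az$.
\begin{enumerate}
\item If $N=N(\Az)<\infty$, then $f(A)$ has bandwidth $m^2N$ for every continuous $f$ on $K$ and every finite normal matrix $A$ over $\Az$ of bandwidth $m$ with $\sigma(A)\subseteq K$.
\item If $N(\Az)=\infty$, then for $f(z)=(z-w)^{-1}$ with $|w|>1$ and all $k\ge0$,
$$
\Delta_k(f,K;m,\Az)\ge\frac{|w|-1}{\sqrt2\,|w|\,(|w|+1)}\left(\frac{\theta}{|w|}\right)^{k+1}.
$$
\end{enumerate}
\end{theorem}

The set must meet each curve in few points and still control the growth of polynomials. We remove the forbidden configurations one at a time, following the scheme used by M\'ath\'e \cite{Mathe17} for sets of large Hausdorff dimension. Below, rectangles are closed, nondegenerate and parallel to the axes.

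\begin{lemma}\label{lem_thin}
Let $F$ be a finite union of rectangles, $\gamma>1$, $D\ge1$ and $s=\dim\Pi_D$. Let $O_1,\ldots,O_s$ be pairwise disjoint closed disks. There is a finite union of rectangles $F'\subseteq F$ such that no curve of degree at most $D$ meets all the sets $F'\cap O_i$, and
$$
\|p\|_F\le\gamma^k\|p\|_{F'}\qquad\text{for all $k\ge 0$ and all }p\in\Pi_k.
$$
\end{lemma}

\begin{proof}
Let $V(z_1,\ldots,z_s)$ be the determinant formed by the values of the $s$ monomials of $\Pi_D$ at $z_1,\ldots,z_s\in\R^2$. It is a nonzero homogeneous real polynomial of some degree $L\ge1$, and it vanishes exactly when the points lie on a curve of degree at most $D$. Fix $v=(v_1,\ldots,v_s)$ with $|V(v)|=1$, where $v_i=(v_i',v_i'')\in\R^2$. Subdivide $F$ into rectangles that each meet at most one $O_i$. Let $M$ be a large integer and $\varepsilon=M^{-(2s+3)L-1}$. The constants implied below do not depend on $M$.

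We first thin out an interval. Let $T_M$ be the Chebyshev polynomial of degree $M$. The set $S=T_M^{-1}([-\varepsilon,\varepsilon])\subset[-1,1]$ consists of $M$ intervals, each within $2\varepsilon$ of a zero of $T_M$. Its Green function is $M^{-1}\log|\omega+\sqrt{\omega^2-1}|$ with $\omega=T_M/\varepsilon$. For $|x|\le x_M=1+2/M$, $x$ real, we have $|T_M(x)|\le R_M^M$, where $R_M=x_M+\sqrt{x_M^2-1}$. The Bernstein--Walsh inequality \cite{Ransford95} therefore gives, for univariate $q$ of degree at most $k$,
\begin{equation}\label{BW}
\|q\|_{[-x_M,x_M]}\le\kappa_M^k\|q\|_S,\qquad \kappa_M=(2/\varepsilon)^{1/M}R_M,
\end{equation}
and $\kappa_M\to1$ as $M\to\infty$. For an interval $I$ with center $c$ and length $2(1+1/M)l$, and for $|\tau|\le l/M$, put $I(\tau)=c+\tau+lS$. Then $I(\tau)\subseteq I$, and $\|q\|_I\le\kappa_M^k\|q\|_{I(\tau)}$ by (\ref{BW}). Call the points $c+l\zeta$ with $T_M(\zeta)=0$ the nodes of $I$. The nodes of a rectangle are the pairs of nodes of its sides.

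There are $O(M^{2s})$ tuples $a=(a_1,\ldots,a_s)$ of nodes of our rectangles. For each of them, $t\mapsto V(a+tv)$ is a polynomial of degree $L$ with leading coefficient $\pm1$. For large $M$, some $t\in[0,M^{-2}]$ has distance at least $M^{-2s-3}$ from all roots of all these polynomials. With this $t$,
\begin{equation}\label{sep}
|V(a+tv)|\ge M^{-(2s+3)L}=M\varepsilon\qquad\text{for every tuple $a$ of nodes.}
\end{equation}

Form $F'$ by replacing each rectangle $I\times J$ that meets some $O_i$ with $I(tv_i')\times J(tv_i'')$, and keeping the other rectangles. The shifts are admissible for large $M$. Every point of $F'\cap O_i$ is within $O(\varepsilon)$ of $a_i+tv_i$ for some node $a_i$. Since $V$ is Lipschitz on bounded sets, (\ref{sep}) shows that for large $M$ it has no zero on $\prod_i(F'\cap O_i)$. Finally, the univariate inequality applied in each variable gives $\|p\|_F\le\kappa_M^{2k}\|p\|_{F'}$, and $\kappa_M^2\le\gamma$ for large $M$.
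\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dich}]
Fix $\rho\in(\theta,1)$ and numbers $\gamma_n>1$ with $\prod_{n\ge1}\gamma_n\le\rho/\theta$. Let $K_0$ be a finite union of rectangles in the unit disk that contains the circle $|z|=\rho$. Enumerate all data $(D;O_1,\ldots,O_s)$ as in Lemma \ref{lem_thin} in which the disks have rational centers and radii. Obtain $K_n$ from $K_{n-1}$ by applying the lemma with $\gamma_n$ and the $n$th datum, and let $K=\bigcap_nK_n$. By compactness $\|p\|_{K_n}\to\|p\|_K$, so
\begin{equation}\label{norming}
\|p\|_{K_0}\le(\rho/\theta)^k\|p\|_K,\qquad p\in\Pi_k.
\end{equation}
In particular, $K$ is infinite. Distinct points can be enclosed in disjoint rational disks, so no $\dim\Pi_D$ distinct points of $K$ lie on a curve of degree at most $D$. Equivalently, interpolation by $\Pi_D$ at any $\dim\Pi_D$ distinct points of $K$ is possible.

Let $D=mN<\infty$. For a curve $\Gamma$ of degree at most $D$, the set $K\cap\Gamma$ has fewer than $\dim\Pi_D$ points. Completing it to $\dim\Pi_D$ points of $K$, we see that $\tE_D(f,K\cap\Gamma)=0$. Theorem \ref{thm_main} gives $\Delta_D=0$, which is item 1.

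For item 2, let $p\in\Pi_k$ and $q=(z-w)(f-p)=1-(z-w)p\in\Pi_{k+1}$. On $|z|=\rho$, the function $p$ is a trigonometric polynomial of degree at most $k$. The Fourier coefficient of $f-p$ of index $k+1$ thus has modulus $\rho^{k+1}|w|^{-k-2}$. By (\ref{norming}),
$$
(|w|+1)\|f-p\|_K\ge\|q\|_K\ge\Big(\frac\theta\rho\Big)^{k+1}\|q\|_{K_0}
\ge(|w|-1)\frac{\theta^{k+1}}{|w|^{k+2}}.
$$
It remains to apply Theorem \ref{thm_main} with $D=\infty$.
\end{proof}

\section{Examples}

The dependence on the algebra is also visible on familiar sets. In both examples $N=N(\Az)$.

\subsection{Spectrum on an algebraic curve}

\begin{example}
Let $K$ lie in the zero set of a real polynomial of degree $L\ge2$ that is irreducible over $\C$, and let $f$ be continuous on $K$. If $mN\ge L$, then $\tE_k^{mN}=\tE_k$, so for all $k$
$$
\tE_k(f,K)/\sqrt2\le\Delta_k\le\tE_k(f,K).
$$
Once $mN$ reaches $L$, enlarging the algebra costs at most a factor $\sqrt2$.

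If $mN<L$, then $f(A)$ has bandwidth $m(mN+L-2)$. To see this, recall that arbitrary data on the common zeros of two coprime polynomials of degrees $L'\ge1$ and $L$ can be interpolated from $\Pi_{L'+L-2}$; this is the statement that the Hilbert function of a plane complete intersection reaches its final value $L'L$ in that degree \cite{EGH96}. Hence $\tE_k^{mN}(f,K)=0$ for $k=mN+L-2$, and Theorem \ref{thm_main} applies. For the unit circle and $m=N=1$ we find that functions of a unitary tridiagonal matrix are tridiagonal, in agreement with \cite{CMV05}.
\end{example}

\subsection{Spectrum in a Jordan region}

\begin{example}\label{ex_region}
Fix an integer $L\ge2$, and consider
$$
K_\varepsilon=\{x+{\rm i}y\,;\ |x|\le1,\ |y-x^L|\le\varepsilon\},\qquad
f(z)=\frac1{z-w},\qquad w=2+2^L{\rm i}.
$$
We show that for all sufficiently small $\varepsilon>0$ and all $k\ge L$,
\begin{align}
\Delta_k&\ge c\,4^{-Lk}&&\text{if } mN\ge L,\label{reg1}\\
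\Delta_k&\le\big(C\varepsilon^{1/L^2}\big)^{\lfloor(k+1)/L^2\rfloor}&&\text{if } mN<L.\label{reg2}
\end{align}
Here and below $c,C$ denote positive constants depending only on $L$.

For (\ref{reg1}), let $p\in\Pi_k$ and $q=1-(z-w)p$. The polynomial $q(x,x^L)$ has degree at most $L(k+1)$ and equals $1$ at $x=2$. By the Bernstein--Walsh inequality, its norm on $[-1,1]$ is at least $(2+\sqrt3)^{-L(k+1)}$. Since $f-p=q/(z-w)$, the bound follows from Theorem \ref{thm_main} with the curve $y=x^L$.

For (\ref{reg2}), let $\Gamma$ be defined by $g\in\Pi_{L-1}$, scaled so that its largest coefficient has modulus one. The polynomial $G(x)=g(x,x^L)=\beta\prod_j(x-x_j)$ has degree less than $L^2$ and the same nonzero coefficients as $g$. Thus $|\beta|\prod_j(1+|x_j|)\ge1$. At a point of $\Gamma\cap K_\varepsilon$ we have $|G(x)|\le C\varepsilon$, and therefore
$$
\prod_j\frac{|x-x_j|}{2+|x-x_j|}\le\prod_j\frac{|x-x_j|}{1+|x_j|}\le C\varepsilon .
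$$
For small $\varepsilon$ this forces $|x-x_j|\le C\varepsilon^{1/L^2}$ for some $j$. Hence $\Gamma\cap K_\varepsilon$, if nonempty, is a union of at most $L^2$ nonempty sets of diameter at most $C\varepsilon^{1/L^2}$. Pick a point $z_j$ in each and put
$$
q(z)=\prod_j\Big(\frac{z-z_j}{w-z_j}\Big)^{\lfloor(k+1)/L^2\rfloor},\qquad p(z)=\frac{1-q(z)}{z-w}\in\Pi_k .
$$
Since $|z-w|\ge1$ on $K_\varepsilon$, the error $f-p=q/(z-w)$ is bounded on $\Gamma\cap K_\varepsilon$ by the right-hand side of (\ref{reg2}). Theorem \ref{thm_main} completes the argument.

Taking $m=1$, $L=N+1$ and $\varepsilon\to0$, we see that the worst-case exponential decay rates of a resolvent for normal tridiagonal matrices over $\M_N(\C)$ and over $\M_{N+1}(\C)$ can differ by an arbitrarily large factor. This happens for every $N$, with the spectrum confined to a closed Jordan region.
\end{example}

\section{Conclusions and outlook}

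For finite normal band matrices over a unital $C^*$-algebra, we have identified the best decay bound that can be stated in terms of the bandwidth and a set containing the spectrum. The formula is exact for real-valued functions. For complex-valued functions it is correct within a factor $\sqrt2$ when $k\ge mN-2$ or $N=\infty$. In the Hermitian case with real-valued $f$, the bound (\ref{BB}) cannot be improved over any algebra. In the normal case, an entry far from the diagonal depends, in each irreducible representation, only on the values of $f$ on one curve of degree at most $mN$. The resulting gain over (\ref{BB}) can range from none at all to exact bandedness of $f(A)$.

We have not determined the exact value of $\Delta_k$ for complex-valued $f$. It would also be useful to describe the extremal curves for particular nonconvex regions, and to know whether Theorem \ref{thm_curve} has a stable version for nearly normal matrices.

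\begin{thebibliography}{99}

\bibitem{BB14} M.~Benzi, P.~Boito, Decay properties for functions of matrices over $C^*$-algebras, Linear Algebra Appl. 456 (2014) 174--198; arXiv:1307.7119.

\bibitem{BBR13} M.~Benzi, P.~Boito, N.~Razouk, Decay properties of spectral projectors with applications to electronic structure, SIAM Rev. 55 (2013) 3--64.

\bibitem{BG99} M.~Benzi, G.~H.~Golub, Bounds for the entries of matrix functions with applications to preconditioning, BIT 39 (1999) 417--438.

\bibitem{BR07} M.~Benzi, N.~Razouk, Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices, Electron. Trans. Numer. Anal. 28 (2007) 16--39.

\bibitem{BDG13} R.~Bevilacqua, G.~M.~Del Corso, L.~Gemignani, Block tridiagonal reduction of perturbed normal and rank structured matrices, arXiv:1306.5607 (2013).

\bibitem{BC23} J.~L.~Burchnall, T.~W.~Chaundy, Commutative ordinary differential operators, Proc. London Math. Soc. (2) 21 (1923) 420--440.

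\bibitem{CMV05} M.~J.~Cantero, L.~Moral, L.~Vel\'azquez, Minimal representations of unitary operators and orthogonal polynomials on the unit circle, Linear Algebra Appl. 408 (2005) 40--65.

\bibitem{DNT83} P.~Deift, T.~Nanda, C.~Tomei, Ordinary differential equations and the symmetric eigenvalue problem, SIAM J. Numer. Anal. 20 (1983) 1--22.

\bibitem{DMS84} S.~Demko, W.~F.~Moss, P.~W.~Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491--499.

\bibitem{EGH96} D.~Eisenbud, M.~Green, J.~Harris, Cayley--Bacharach theorems and conjectures, Bull. Amer. Math. Soc. 33 (1996) 295--324.

\bibitem{EI97} L.~Elsner, Kh.~D.~Ikramov, On a condensed form for normal matrices under finite sequences of elementary unitary similarities, Linear Algebra Appl. 254 (1997) 79--98.

\bibitem{FM84} V.~Faber, T.~Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, SIAM J. Numer. Anal. 21 (1984) 352--362.

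\bibitem{FSS18} A.~Frommer, C.~Schimmel, M.~Schweitzer, Bounds for the decay of the entries in inverses and Cauchy--Stieltjes functions of certain sparse, normal matrices, Numer. Linear Algebra Appl. 25 (2018).

\bibitem{Huckle94} T.~Huckle, The Arnoldi method for normal matrices, SIAM J. Matrix Anal. Appl. 15 (1994) 479--489.

\bibitem{Huhtanen03} M.~Huhtanen, Orthogonal polyanalytic polynomials and normal matrices, Math. Comp. 72 (2003) 355--373.

\bibitem{Ikramov97} Kh.~D.~Ikramov, On normal band matrices, Zh. Vychisl. Mat. Mat. Fiz. 37 (1997) 3--6.

\bibitem{Jin26} S.~Jin, The numerical range is a 2-spectral set, preprint (2026), doi:10.20944/preprints202607.1919.

\bibitem{KR} R.~V.~Kadison, J.~R.~Ringrose, Fundamentals of the Theory of Operator Algebras, Vols. I and II, Academic Press, 1983 and 1986.

\bibitem{LKMV95} M.~S.~Liv\v{s}ic, N.~Kravitsky, A.~S.~Markus, V.~Vinnikov, Theory of Commuting Nonselfadjoint Operators, Kluwer, 1995.

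\bibitem{Loring97} T.~A.~Loring, Lifting Solutions to Perturbing Problems in $C^*$-Algebras, Fields Institute Monographs 8, Amer. Math. Soc., 1997.

\bibitem{LS26} E.~Lorist, F.~L.~Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841 (2026).

\bibitem{Mathe17} A.~M\'ath\'e, Sets of large dimension not containing polynomial configurations, Adv. Math. 316 (2017) 691--709.

\bibitem{MS24} A.~Montanaro, C.~Shao, Quantum and classical query complexities of functions of matrices, arXiv:2311.06999 (2023).

\bibitem{PS19} S.~Pozza, V.~Simoncini, Inexact Arnoldi residual estimates and decay properties for functions of non-Hermitian matrices, BIT 59 (2019) 969--986.

\bibitem{Ransford95} T.~Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{RS61} T.~J.~Rivlin, H.~S.~Shapiro, A unified approach to certain problems of approximation and minimization, J. Soc. Indust. Appl. Math. 9 (1961) 670--699.

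\end{thebibliography}

\end{document}
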